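# The Multivalued and Continuous Perceptrons Without a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Georgiou's convergence theorem for the $q$-state and continuous perceptrons is carried from finite training sets to arbitrary sequences of patterns, with no common margin. An error on a pattern of margin $\gamma$ is charged $\varphi(\gamma)$, where $\varphi$ is any concave cost function. For the $q$-state perceptron with $n\ge2$ inputs, the least total charge that a learning rule can guarantee is shown to be, within an absolute constant factor,

$$n\int_0^{1/\sqrt n}\varphi(\min\{r,\pi/q\})\,\frac{dr}{r}.$$

A deterministic rule attains this bound with $O(n^2\log(k+1))$ operations per correction, averaged over the first $k$ corrections. In particular, a single rule errs on only $O(n\log(1/\gamma)(\log\log(1/\gamma))^2)$ patterns of margin at least $\gamma$, for all small $\gamma$ at once. The continuous perceptron obeys a corresponding sharp bound and needs no tolerance parameter.

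## 1 Georgiou's Perceptron Theorem

Georgiou [Geo93] extended Rosenblatt's theorem [Ros62] to a complex neuron whose output is a $q$-th root of unity or an arbitrary point of the unit circle (see [Aiz11] for related neurons). If some weight vector $\mathbf W^*$ represents a finite training set, his rule stops after finitely many corrections. Finiteness gives the patterns a common positive margin $\gamma$. The quantitative forms of such theorems rest on the same hypothesis. These include Novikoff's bound $1/\gamma^2$ [Nov62] and the bounds logarithmic in $1/\gamma$ given by cutting-plane methods [MT94, JLSW20, Opt26].

Without a common margin, infinitely many errors may be unavoidable, and one asks how serious they are. Guruganesh, Liu, Schneider and Wang [GLSW21] charged each error its margin and bounded the total by $O(n\log n)$ for two classes. Work on online inverse optimization [GGK+21, CGG+26, Sak26] led to the optimal total $O(\sqrt n)$. Gupta et al. [GGL+26] attain it in polynomial time with a single weight vector, and Zhou [Zho26] does so with quadratic work per step. Their rules make $O(\sqrt n/\gamma)$ errors of margin at least $\gamma$. For efficient rules with a single weight vector, this is the best bound known to us that is polynomial in $n$ and holds for every $\gamma$ at once.

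Here the optimal total is found for every concave cost and every $q$. The $O(\sqrt n)$ bound and the logarithmic bound are two special cases, and the factor $1/\gamma$ above is replaced by a nearly logarithmic one. The perceptrons are Georgiou's, but the learning rule is different. It builds on the revocable updates of [GGL+26], and the analysis uses a potential function from [Zho26].

## 2 Patterns, weights and costs

Patterns have the form $\mathbf X=(x_1,\ldots,x_n,1)^T\in\mathbb C^{n+1}$, and weights $\mathbf W\in\mathbb C^{n+1}$ produce the net input $\mathbf W^T\mathbf X$. Listing real and imaginary parts identifies $\mathbf W$ with a vector $\mathbf w\in\mathbb R^D$ of the same norm, where $D=2n+2$. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$.

Patterns arrive one at a time, and the desired output is revealed after the perceptron has answered. The sequence may be infinite and may depend on the current weights.

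A *cost function* is a continuous, nondecreasing, concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, not identically zero. For such a function $\varphi(r)/r$ is nonincreasing. Its limit at zero, possibly infinite, is written $\varphi'(0)$.

Work is counted in exact real operations: arithmetic, square roots and comparisons.

## 3 The Multivalued Perceptron

The $q$-state perceptron outputs the $q$-th root of unity nearest in phase to its net input. Put $\tau=\pi/q$. For a pattern $\mathbf X$ with desired output $d$, let $z(\mathbf W)=\overline d\,\mathbf W^T\mathbf X/\|\mathbf X\|$. The answer is *correct* if $z(\mathbf W)\neq0$ and $|\arg z(\mathbf W)|<\tau$. Every other case, ties included, is an *error*. Everything below holds for any $\tau\in(0,\pi/2]$ and any desired outputs on the unit circle.

The *margin* of the pattern with respect to $\mathbf W^*\ne0$ is

$$\gamma=\sin\tau\,\mathrm{Re}\,z^*-\cos\tau\,|\mathrm{Im}\,z^*|=|z^*|\sin(\tau-|\arg z^*|),\qquad z^*=\frac{z(\mathbf W^*)}{\|\mathbf W^*\|}. \tag{1}$$

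It is positive exactly when $\mathbf W^*$ answers correctly, and it is at most $\sin\tau\le\tau$. We write $\gamma_k$ for the margin of the pattern on which the $k$-th error is made.

Each of the two real linear forms $\sin\tau\,\mathrm{Re}\,z(\mathbf W)\pm\cos\tau\,\mathrm{Im}\,z(\mathbf W)$ equals $\mathbf g\cdot\mathbf w$ for a unit vector $\mathbf g$. At an error, one of them is nonpositive at the current weights. Choosing that one gives

$$\mathbf g\cdot\mathbf w\le0,\qquad \mathbf g\cdot\mathbf w^*\ge\gamma\|\mathbf w^*\|. \tag{2}$$

Fix a cost function $\varphi$ and define

$$\varphi_\tau(r)=\varphi(\min\{r,\tau\}),\qquad J=n\int_0^{1/\sqrt n}\varphi_\tau(r)\frac{dr}r,\qquad \psi(r)=\frac{\varphi_\tau(r/\sqrt D)}{\varphi_\tau(1/\sqrt D)}. \tag{3}$$

Choose $1=b_0>b_1>\cdots>0$ with $\psi(b_l)=2^{-l}$, and set

$$m_l=2^{-l}/b_l,\qquad \eta_l=2^{-l/2},\qquad \kappa_l=\tfrac52\eta_l .$$

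The numbers $m_l$ are the parameters of the rule and are regarded as given. Since $\psi$ is nondecreasing and $\psi(r)/r$ is nonincreasing,

$$1=m_0\le m_1\le\cdots\le\psi'(0),\qquad \psi(r)\le2^{-l}+m_lr\quad(r\ge0). \tag{4}$$

Besides $\mathbf w$, the rule stores *records*. A record is an affine function $f$ on $\mathbb R^D$, with gradient $\mathbf a_f$, together with a *level* $l$. We write $\kappa_f=\kappa_l$. Between corrections every record satisfies $|f(\mathbf w)|<\kappa_f$. The records of each level are grouped into finite *chains* $f,\,2^{-1/2}f,\,2^{-1}f,\ldots$, each stored as its *head* $f$ and its length. When a head is erased, the next member becomes the head. Let

$$\mathbf H=\mathbf I+\sum_f\mathbf a_f\mathbf a_f^T,$$

where the sum runs over all present records.

Initially $\mathbf w=0$ and there are no records. A correct answer changes nothing. At the $k$-th error, take $\mathbf g$ as in (2), put $L=\lceil2\log_2(k+1)\rceil$, and make the following correction.

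1. **Move.** Starting at $\mu=0$, move the weights with velocity $d\mathbf w/d\mu=\mathbf H^{-1}\mathbf g$. Erase a record at the moment $|f(\mathbf w)|$ reaches $\kappa_f$. Let $v(\mu)=\mathbf g^T\mathbf H^{-1}\mathbf g$, evaluated after any erasures at time $\mu$.

   The move runs through phases $l=0,\ldots,L-1$. Phase $0$ covers the interval $[0,m_1]$, and phase $l\ge1$ covers $[m_l,m_{l+1}]$, which may be a single point. Stop in phase $l$ at the first time in its interval at which
   $$\mu^2v(\mu)\ge2^{-l}. \tag{5}$$
   If no phase stops the move, end it at $\mu=m_L$, set $l=L$, and omit Steps 2 and 3.

2. **Record.** With the final values of $\mu$ and $\mathbf w$, add at level $l$ a chain consisting of the single record
   $$f(\mathbf y)=2\eta_l+\frac{\mu}{\eta_l}\,\mathbf g\cdot(\mathbf y-\mathbf w). \tag{6}$$

3. **Compress.** If level $l$ now has $4096D$ chains, rebuild that level as follows.

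   (i) Erase every head with $|f(\mathbf w)|>(1-2^{-8})\kappa_l$. Let $N$ be the number of records left at the level.

   (ii) Let $S$ be the set of the present heads, and write $\mathbf A_S=\mathbf I+\sum_{f\in S}\mathbf a_f\mathbf a_f^T$. While $|S|>D$, remove from $S$ a member minimizing $\mathbf a_f^T\mathbf A_S^{-1}\mathbf a_f$.

   (iii) List the members of $S$ as $f_1,f_2,\ldots$, with gradients $\mathbf a_1,\mathbf a_2,\ldots$. Put $\mathbf A_j=\mathbf I+\sum_{j'<j}\mathbf a_{j'}\mathbf a_{j'}^T$ and $\lambda_j=\mathbf a_j^T\mathbf A_j^{-1}\mathbf a_j$. Replace all records of the level by
   $$2^{-p/2}f_j,\qquad p\text{ an integer},\quad 22\le p\le\log_2\lambda_j. \tag{7}$$
   If these number more than $N$, keep only the first $N$ in lexicographic order of $(j,p)$. At most $D$ chains result.

The path in Step 1 is piecewise linear. Erasures only decrease $\mathbf H$, so $v$ is nondecreasing and right-continuous, with $0<v\le1$. Hence the move is well defined.

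The Multivalued Perceptron Theorem now takes the following form.

**Theorem 1** *Let $\varphi$ be a cost function, and let $J$ be given by (3).*

*(a) For every sequence of patterns and desired outputs, and every $\mathbf W^*\ne0$, the errors of the rule satisfy*

$$\sum_k\varphi(\gamma_k^+)\le4800\,J+88\,\varphi'(0)\sum_k\gamma_k^-. \tag{8}$$

*The last term is read as zero when no $\gamma_k$ is negative. Thus the total cost is at most $4800J$ on every sequence that the perceptron can represent.*

*(b) The first $k$ corrections take $O(kn^2\log(k+1))$ operations and store $O(n^2\log(k+1))$ numbers.*

*(c) Let $n\ge2$. There is a random pair, consisting of a vector $\mathbf W^*$ and a sequence that it classifies correctly, on which every learning method has expected total cost at least $J/60$. The method may be randomized and need not use a weight vector.*

The proof rests on three lemmas. The first bounds the number of records.

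**Lemma 1** *At every stage, any $N$ records of a common level satisfy*

$$\det\Big(\mathbf I+\sum\mathbf a_f\mathbf a_f^T\Big)\ge2^N. \tag{9}$$

*Moreover, with $J_0=\int_0^1\psi(r)\,dr/r$, the records of all levels together satisfy*

$$\sum_f\kappa_f^2\le145\,DJ_0. \tag{10}$$

**Proof:** We maintain an ordering of each level in which

$$\mathbf a_f^T\Big(\mathbf I+\sum_{f'\text{ before }f}\mathbf a_{f'}\mathbf a_{f'}^T\Big)^{-1}\mathbf a_f\ge1\qquad\text{for every }f. \tag{11}$$

Deleting records decreases the matrix in parentheses, so (11) passes to subcollections. A record made in Step 2 is placed last. Its matrix in (11) is at most the matrix $\mathbf H$ at the end of the move. The left side is therefore at least $\mu^2v(\mu)/\eta_l^2$, which is at least $1$ by (5).

After a compression, order the records by increasing $j$, and for each $j$ by decreasing $p$. Let $P$ be the largest exponent used with $f_j$. The matrix in (11) for $2^{-p/2}f_j$ is at most $\mathbf A_j+(2^{-p}-2^{-P})\mathbf a_j\mathbf a_j^T$. By the Sherman–Morrison formula, the left side of (11) is at least

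$$\frac{2^{-p}\lambda_j}{1+(2^{-p}-2^{-P})\lambda_j}\ge1,$$

because $2^{-P}\lambda_j\ge1$. Thus (11) always holds. When the records of a subcollection are added in order, each at least doubles the determinant. This proves (9).

A record made in Step 2 has $\|\mathbf a_f\|^2\le2^lm_{l+1}^2\le1/(4b_{l+1}^2)$, and compression only shortens gradients. Suppose level $l$ has $yD>0$ records. Then (9) and the arithmetic–geometric mean inequality for the eigenvalues give

$$2^y\le1+\frac{y}{4b_{l+1}^2}.$$

Since $2^y-1=2\cdot2^{y/2}\sinh(\tfrac12y\ln2)\ge y\,2^{y/2}\ln2$, it follows that $y\le4\log_2(1/b_{l+1})$.

For $0<r\le1$ we have $\psi(r)\ge\sum_{l:\,b_{l+1}\le r}2^{-l-2}$. Integrating against $dr/r$ gives $\sum_l2^{-l}\ln(1/b_{l+1})\le4J_0$. Therefore

$$\sum_f\kappa_f^2\le\sum_l\frac{25}4\,2^{-l}\cdot4D\log_2\frac1{b_{l+1}}\le\frac{100}{\ln2}DJ_0\le145\,DJ_0.\qquad∎$$

For the other two lemmas, fix any $\mathbf u\in\mathbb R^D$. Following [Zho26], attach to each record the quantity

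$$\begin{aligned}T_f&=(f(\mathbf w)-f(\mathbf u))^2-(\kappa_f-|f(\mathbf u)|)^2\\&=f(\mathbf w)^2-\kappa_f^2+2\big(\kappa_f|f(\mathbf u)|-f(\mathbf w)f(\mathbf u)\big),\end{aligned} \tag{12}$$

and put $V=\|\mathbf u-\mathbf w\|^2+\sum_fT_f$. The last bracket in (12) is nonnegative. Hence $T_f\ge-\kappa_f^2$ always, and $T_f\ge0$ when $f$ is erased in Step 1.

**Lemma 2** *Let $r=\mathbf g\cdot(\mathbf u-\mathbf w)$ at the start of a correction, and let $\mu$ and $l$ have their values at the end of the move. Then $m_l\le\mu\le\psi'(0)$. If $l<L$, Steps 1 and 2 increase $V$ by at most*

$$-\mu r^+-\tfrac14\,2^{-l}+11\mu r^-. \tag{13}$$

*If $l=L$, the correction increases $V$ by at most $-2\mu r+2^{1-L}$.*

**Proof:** The bounds on $\mu$ follow from the phase intervals and (4). When $l=0$ we also use (5) and $v\le1$.

Let $\xi(t)$ be the displacement of $\mathbf w$ along $\mathbf g$ at time $t$ of the move. Its slope is $v$, so $\xi$ is convex, and $\xi(0)=0$. We first show that

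$$\mu\,\xi(\mu)\le2^{1-l}. \tag{14}$$

Suppose the move stops strictly after the start of phase $l$. Then $t^2v(t)<2^{-l}$ for $t$ just below $\mu$. Since $\xi(t)\le tv(t)$, letting $t$ increase to $\mu$ gives (14). In every other case, phase $l-1$ ended at time $\mu$ without stopping the move. Then $\mu^2v(\mu)<2^{1-l}$, and (14) follows again.

Between erasures, the first line of (12) shows that $V$ differs from $(\mathbf u-\mathbf w)^T\mathbf H(\mathbf u-\mathbf w)$ by a constant. Its derivative is therefore $-2(r-\xi(t))$. Erasures do not increase $V$. By the convexity of $\xi$, the move increases $V$ by at most

$$-2\mu r+2\int_0^\mu\xi(t)\,dt\le-2\mu r+\mu\,\xi(\mu). \tag{15}$$

Together with (14), this settles the case $l=L$.

If $l<L$, the new record has $f(\mathbf w)=2\eta_l$ and, by (14),

$$f(\mathbf u)=2\eta_l+\frac{\mu}{\eta_l}(r-\xi(\mu))\ge\frac{\mu r}{\eta_l}.$$

Substituting $|f(\mathbf u)|=f(\mathbf u)+2f(\mathbf u)^-$ in (12) gives

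$$T_f=-\tfrac94\eta_l^2+\eta_lf(\mathbf u)+10\eta_lf(\mathbf u)^-\le-\tfrac14\eta_l^2+\mu(r-\xi(\mu))+10\mu r^-.$$

Adding this to (15) yields (13). ∎

**Lemma 3** *A compression of level $l$ increases $V$ by at most $444\,D\,2^{-l}$.*

**Proof:** Write $\kappa=\kappa_l$ and $\delta=2^{-8}$. Each head erased in (i) has $T_f\ge-2\delta\kappa^2$. Let $S_0$ be the set of heads after (i). All of them satisfy $|f(\mathbf w)|\le(1-\delta)\kappa$, since a newly exposed head has $|f(\mathbf w)|\le\kappa/\sqrt2$. Hence they have $T_f\ge-\kappa^2+2\delta\kappa|f(\mathbf u)|$. As $2\delta\cdot4096=32$, the contribution of the level to $V$ before the compression is at least

$$-(N+32D)\kappa^2+2\delta\kappa\sum_{f\in S_0}|f(\mathbf u)|. \tag{16}$$

For a new record $\theta f_j$, where $\theta=2^{-p/2}$, equation (12) gives

$$T_{\theta f_j}\le-\kappa^2+\theta^2\kappa^2+4\theta\kappa|f_j(\mathbf u)|.$$

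Summing over $p\ge22$, we have $\sum\theta^2\le1$ and $\sum\theta\le2^{-9}=\delta/2$. If $N'$ records are made, their contribution is thus at most

$$-(N'-D)\kappa^2+2\delta\kappa\sum_{f\in S}|f(\mathbf u)|. \tag{17}$$

It remains to compare $N'$ with $N$. A chain with head $f$ contributes at most $2\mathbf a_f\mathbf a_f^T$ to the matrix in (9), so

$$N\le D+\log_2\det\mathbf A_{S_0}.$$

During (ii), the numbers $\mathbf a_f^T\mathbf A_S^{-1}\mathbf a_f$ sum to at most $D$. A removal from a set of size $j$ therefore multiplies the determinant by at least $1-D/j$. The product of these factors is at least

$$\binom{4096D}{D}^{-1}\ge(4096e)^{-D}\ge2^{-14D}.$$

The final determinant is $\prod_j(1+\lambda_j)$. Consequently

$$N\le15D+\sum_j\log_2(1+\lambda_j).$$

For each $j$, at least $\log_2(1+\lambda_j)-23$ integers $p$ satisfy (7). Hence $N'\ge N-38D$, and this also holds when the list is cut to $N$ members. Subtracting (16) from (17), the increase in $V$ is at most $71D\kappa^2\le444D\,2^{-l}$. ∎

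**Proof of Theorem 1:** (a) Each compression of level $l$ follows at least $4095D$ executions of Step 2 at that level since the previous compression, or since the start. Set aside half of the term $\frac142^{-l}$ in (13) at each execution. Since $4095/8>444$, these amounts pay for the increase in Lemma 3.

For a correction with $l=L$, the bound of Lemma 2 is at most

$$-\mu r^+-\tfrac182^{-L}+11\mu r^-+3(k+1)^{-2},$$

and $\sum_{k\ge1}3(k+1)^{-2}<2$. Initially $V=\|\mathbf u\|^2$, and at all times $V\ge-\sum_f\kappa_f^2$. Summing over the first $K$ corrections gives

$$\sum_{k\le K}\Big(\mu_kr_k^++\tfrac18\,2^{-l_k}\Big)\le\|\mathbf u\|^2+2+\sum_f\kappa_f^2+11\sum_{k\le K}\mu_kr_k^-. \tag{18}$$

By (4) and $\mu_k\ge m_{l_k}$, each term on the left is at least $\psi(r_k^+)/8$. Also $J_0\ge1$, because $\psi(r)\ge r$ on $[0,1]$. When $\|\mathbf u\|^2\le D$, Lemma 1 and $\mu_k\le\psi'(0)$ now give

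$$\sum_{k\le K}\psi(r_k^+)\le1200\,DJ_0+88\,\psi'(0)\sum_{k\le K}r_k^-. \tag{19}$$

Take $\mathbf u=\sqrt D\,\mathbf w^*/\|\mathbf w^*\|$. By (2), $r_k\ge\sqrt D\,\gamma_k$. Multiply (19) by $\varphi_\tau(1/\sqrt D)$. We have $\varphi_\tau(\gamma_k^+)=\varphi(\gamma_k^+)$ and $\varphi_\tau(1/\sqrt D)\,\psi'(0)=\varphi'(0)/\sqrt D$. Since $n\le D\le4n$, we also have

$$D\,\varphi_\tau(1/\sqrt D)\,J_0=D\int_0^{1/\sqrt D}\varphi_\tau(r)\frac{dr}r\le4J.$$

As $K$ is arbitrary, (8) follows.

(b) A correction adds at most one record, and compression never increases their number. The first $k$ moves therefore contain at most $k$ erasures and $2k$ straight pieces. There are $O(\log(k+1))$ levels with $O(D)$ chains each, which gives the storage bound.

We maintain $\mathbf H$ and $\mathbf H^{-1}$ by rank-one updates, at $O(D^2)$ operations each. Only heads need be examined to find the next erasure, so a straight piece costs $O(D^2\log(k+1))$. A change of phase costs $O(1)$.

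In a compression, the quadratic forms in (ii) are computed once in $O(D^3)$ operations. They are then updated by the Sherman–Morrison formula in $O(D^2)$ operations per removal. All the $\lambda_j$ take $O(D^3)$. Chains have length at most $k$, so repeated squaring finds each new length, and each chain's coefficient in $\mathbf H$, in $O(\log(k+1))$ operations. Updating and inverting $\mathbf H$ takes $O(D^3)$. There are at most $k/(4095D)$ compressions, and (b) follows.

(c) Take independent fair signs $\zeta_{j,p}$ for $1\le j<n$ and $p\ge1$, and put $\theta_j=\sum_p\zeta_{j,p}3^{-p}$. Define

$$w_j^*=ie^{i\tau}\theta_j/\sqrt n\quad(j<n),\qquad w_n^*=ie^{i\tau},\qquad w_{n+1}^*=e^{i\tau}.$$

Let $\beta_p=\frac13\min\{3^{1-p}/\sqrt n,\ \tau\}$ and $c_p=3^p\sqrt n\,\beta_p\le1$. For $p=1,2,\ldots$ in turn, and for each $j<n$, present the pattern with

$$x_j=c_p,\qquad x_n=-\frac{c_p}{\sqrt n}\sum_{p'<p}\zeta_{j,p'}3^{-p'},$$

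and with its other $n-2$ inputs zero. Then

$$\mathbf W^{*T}\mathbf X=e^{i\tau}(1+iy),\qquad y=\beta_p\sum_{p'\ge p}\zeta_{j,p'}3^{p-p'}. \tag{20}$$

The number $y$ has the sign $\zeta_{j,p}$, and $\beta_p/2\le|y|\le3\beta_p/2\le\tau/2$. Let the desired output be $e^{2i\tau}$ if $y>0$, and $1$ if $y<0$. For $\tau=\pi/q$, both are $q$-th roots of unity.

In either case $|\arg z^*|=\tau-\arctan|y|$. Both $\|\mathbf W^*\|^2$ and $\|\mathbf X\|^2$ are at most $9/4$, so (1) gives

$$\gamma=\frac{|y|}{\|\mathbf W^*\|\,\|\mathbf X\|}\ge\frac2{27}\min\{3^{1-p}/\sqrt n,\ \tau\}. \tag{21}$$

The sign $\zeta_{j,p}$ is independent of the pattern and of everything revealed earlier. No answer is correct for both desired outputs, so an error has probability at least $1/2$. By concavity, the expected total cost is at least

$$\frac{n-1}{27}\sum_{p\ge1}\varphi_\tau\big(3^{1-p}/\sqrt n\big)\ge\frac{n-1}{27\ln3}\int_0^{1/\sqrt n}\varphi_\tau(r)\frac{dr}r\ge\frac J{60}.\qquad∎$$

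In the corollaries, $\mathbf W^*$ is assumed to classify the whole sequence correctly.

**Corollary 1** *Let $0<\gamma\le\sin\tau$. With $\varphi(r)=\min\{1,r/\gamma\}$, the rule makes $O\big(n\log(1+1/(\gamma\sqrt n))\big)$ errors of margin at least $\gamma$, however many patterns of smaller margin occur. If every pattern has margin at least $\gamma$, then for any $\varphi$ the rule also makes at most $26/\gamma^2$ errors. In particular, it stops on every finite training set that can be represented.*

**Proof:** For this cost, $J=n(1+\ln(1/(\gamma\sqrt n)))$ if $\gamma\le1/\sqrt n$, and $J=\sqrt n/\gamma$ otherwise. This gives the first claim.

For the second, use (18) with $\mathbf u$ the positive multiple of $\mathbf w^*$ of norm $25/(2\gamma)$. Then $\mu_kr_k\ge25/2$. There are at most $K$ records, so $\sum_f\kappa_f^2\le25K/4$. Hence $25K/4\le625/(4\gamma^2)+2$, and $K\le26/\gamma^2$. ∎

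By (21), the first bound has the optimal order whenever $\gamma\le\frac2{27}\min\{1/\sqrt n,\tau\}$.

**Corollary 2** *One choice of $\varphi$, depending only on $n$, gives a rule with $\sum_k\gamma_k=O(\sqrt n)$ that makes $O(nA\log^2A)$ errors of margin at least $e^{-A}/\sqrt n$, simultaneously for all $A\ge2$.*

**Proof:** Take

$$\varphi(r)=\sqrt n\,r+\sum_{j\ge1}\frac{\min\{1,\ e^{2^j}\sqrt n\,r\}}{j^2\,2^j}. \tag{22}$$

Then $J\le n+n\sum_j(1+2^j)/(j^22^j)\le4n$. The linear term gives the first claim. An error of margin at least $e^{-A}/\sqrt n$ costs at least $1/(j^22^j)$, where $j=\lceil\log_2A\rceil$. This gives the second. ∎

**Corollary 3** *Let $n\ge2$, and let $\chi\ge0$ be nondecreasing on $(0,1]$, not necessarily concave. Some rule keeps $\sum_k\chi(\gamma_k)$ bounded over all such sequences if and only if $\int_0^1\chi(r)\,dr/r<\infty$.*

**Proof:** If the integral diverges, (21) shows that the sequence of Theorem 1(c) has infinite expected cost.

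Suppose it converges and $\chi\not\equiv0$. Put $\Delta_j=\chi(2^{1-j})-\chi(2^{-j})$ and $\varphi(r)=\sum_{j\ge1}\Delta_j\min\{1,2^jr\}$. This is a cost function with $\varphi\ge\chi$ on $(0,1]$, and

$$J\le2n\sum_jj\Delta_j=2n\sum_j\chi(2^{1-j})<\infty.\qquad∎$$

## 4 The Continuous-valued Perceptron

The continuous perceptron outputs $s=\mathbf W^T\mathbf X/|\mathbf W^T\mathbf X|$. We take $s=1$ when the net input vanishes. Its error is $\varepsilon=d-s$.

With a tolerance $0<\epsilon\le\sqrt2$, the condition $|\varepsilon|<\epsilon$ describes a sector of half-angle $\tau=2\arcsin(\epsilon/2)$. Theorem 1 and its corollaries therefore apply as they stand. They require $\mathbf W^*$ to be correct only within the tolerance, whereas the proof in [Geo93] takes it to reproduce the desired outputs exactly.

When the representation is exact, the tolerance can be dropped. Put $\tau=\pi/2$ in (3), so that $J=n\int_0^{1/\sqrt n}\varphi(r)\,dr/r$. Make a correction whenever $\varepsilon\ne0$, with the unit vector $\mathbf g$ that corresponds to Georgiou's direction $\varepsilon\overline{\mathbf X}$:

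$$\mathbf g\cdot\mathbf w=\frac{\mathrm{Re}(\overline\varepsilon\,\mathbf W^T\mathbf X)}{|\varepsilon|\,\|\mathbf X\|}. \tag{23}$$

Call $\rho=|\mathbf W^{*T}\mathbf X|/(\|\mathbf W^*\|\,\|\mathbf X\|)$ the *amplitude* of a pattern.

**Theorem 2** *Suppose that $\mathbf W^{*T}\mathbf X$ is a positive multiple of the desired output for every pattern presented. Then*

$$\sum_k\varphi\big(\rho_k|\varepsilon_k|/2\big)\le4800\,J, \tag{24}$$

*with the work and storage of Theorem 1(b). For $n\ge2$, there is a random sequence of this kind on which every method has expected sum at least $J/60$.*

The role of (2) is played by the next lemma, a quantitative form of Lemmas 3 and 4 of [Geo93].

**Lemma 4** *The vector in (23) satisfies $\mathbf g\cdot\mathbf w\le0$ at the current weights, and $\mathbf g\cdot\mathbf w^*=\frac12\rho|\varepsilon|\,\|\mathbf w^*\|$.*

**Proof:** Since $|d|=|s|=1$, we have $\mathrm{Re}(\overline\varepsilon s)=-|\varepsilon|^2/2$ and $\mathrm{Re}(\overline\varepsilon d)=|\varepsilon|^2/2$. Substitute $\mathbf W^T\mathbf X=|\mathbf W^T\mathbf X|\,s$ and $\mathbf W^{*T}\mathbf X=|\mathbf W^{*T}\mathbf X|\,d$ in (23). ∎

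**Proof of Theorem 2:** Lemma 4 gives (2) with $\gamma=\rho|\varepsilon|/2$, which lies in $[0,1]$. The proofs of Theorem 1(a) and (b) then apply unchanged.

For the lower bound, use the patterns of Theorem 1(c) with $\tau=\pi/2$, and the weights $w_j^*=\theta_j/\sqrt n$ for $j<n$, $w_n^*=1$ and $w_{n+1}^*=0$. The net input under $\mathbf W^*$ is the real number $y$ of (20). The desired output is therefore $\zeta_{j,p}$, and the amplitude is at least $\alpha_p=\frac2{27}3^{1-p}/\sqrt n$.

Every answer $s$ satisfies $|1-s|+|1+s|\ge2$, so $|\varepsilon|/2$ has expectation at least $1/2$. By concavity, $\varphi(\rho|\varepsilon|/2)\ge\varphi(\alpha_p)|\varepsilon|/2$. Each pattern thus costs at least $\varphi(\alpha_p)/2$ in expectation, and the sum is estimated as before. ∎

For example, suppose all amplitudes are at least some $\rho>0$, and use the cost (22). For every small $\epsilon$, only $O(nA\log^2A)$ errors have size at least $\epsilon$, where $A=\ln(2/(\rho\epsilon\sqrt n))$. The rule is told neither $\rho$ nor $\epsilon$. The argument of [Geo93] gives a count of order $\epsilon^{-4}$ for one tolerance fixed in advance.

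## 5 Discussion and Conclusion

Theorem 1 identifies what remains of perceptron convergence on an infinite training set. The errors may never end, but their total cost can be bounded precisely when $\int_0^1\varphi(r)\,dr/r$ converges. For fixed $q$ and $\varphi(r)=r^p$ with $0<p\le1$, the optimal total is of order $n^{1-p/2}/p$. When $\varphi'(0)$ is finite, (8) also covers sequences that no weight vector represents, and only the patterns that $\mathbf W^*$ misclassifies add to the bound.

Inequality (19) holds for arbitrary unit vectors $\mathbf g$ in any real dimension $D$. It therefore applies to the separation game of [GGK+21, GGL+26], which underlies online inverse optimization. After rescaling to a target in the unit ball, the losses $r_k$ of that game satisfy

$$\sum_k\varphi(r_k)\le1200\,D\int_0^{1/\sqrt D}\varphi(r)\frac{dr}r.$$

The $O(\sqrt D)$ theorem of [Sak26, GGL+26] is the case $\varphi(r)=r$.

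Several ingredients come from earlier work. Moving along $\mathbf H^{-1}\mathbf g$ while revoking updates, reinserting the surviving updates in order, and omitting negligible ones are ideas of [GGL+26]. The terms (12) are from [Zho26]. For one margin fixed in advance, a count of order $n\log(n/\gamma)$ is implicit in the centroid method of [GGK+21]. Nonlinear losses have been studied in the related problem of contextual search [PS22], and our lower bound is the usual coordinatewise search adversary. The new steps are the stopping rule (5), which fits the length of each move to the cost function, the accounting by levels, and the compression into chains.

The rule has limitations. Its constants are large, and rounding errors have not been analyzed. Its work carries a logarithmic factor that [Zho26] and [Opt26] avoid in their special cases. We also do not know whether the factor $\log^2A$ in Corollary 2 can be removed for all margins at once by a rule that keeps a single weight vector.
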